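\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Multiple Packing: Norms for Which Random Coding\\ Is Asymptotically Optimal at Near-Linear List Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
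An $(L-1)$-fold packing of a symmetric convex body $K\subset\R^n$ is a point set with fewer than $L$ points in every translate of $K$. For the Euclidean ball and fixed $L$, the random construction of Zhang and Vatedka comes within about $(\ln L)/(2L)$ of the list-decoding capacity, while the Elias--Bassalygo converse forces a gap of only about $1/(2L)$. We construct norms for which the first expression is the true gap, with a list size that grows with the dimension. If $n^{1-o(1)}\le L=o(n\ln n)$, there is a body whose optimal gap, over all translative packings, is $(1+o(1))(\ln L)/(2L)$. If also $L=o(n)$, the same value holds under the average-radius notion. For $n^{0.95}\le L\le n^{O(1)}$ we determine the largest gap of a symmetric convex body up to a constant factor. The bodies are Euclidean balls cut by random slabs. Our converse does not apply to the ball itself or to fixed $L$.
\end{abstract}

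\section{Introduction}
\label{sec:intro}

Let $K=-K\subset\R^n$ be a convex body and let $L\ge2$. A set $\cC\subset\R^n$ is an \emph{$(L-1)$-fold packing} of $K$ if no translate of $K$ contains $L$ of its points. In coding terms, $\cC$ is decodable with lists of size $L-1$ against an adversary who adds a noise vector from $K$. Write $\delta_{L-1}(K)$ for the largest possible number of points per volume $|K|$. Double counting gives $\delta_{L-1}(K)\le L-1$, and we measure the shortfall by the \emph{gap}
\begin{equation}
\Gamma_{L-1}(K):=\frac1n\ln\frac{L-1}{\delta_{L-1}(K)}. \label{eq:gap}
\end{equation}
The gap under the stronger \emph{average-radius} notion (Definition~\ref{def:pack}) is denoted by $\overline\Gamma_{L-1}(K)$. For fixed $L$ and $n\to\infty$, the gap is the difference between the list-decoding capacity $-\frac1n\ln|K|$ and the best rate at list size $L-1$.

For a Euclidean ball $B$ and fixed $L$, the main theorem of Zhang and Vatedka \cite{ZV} and the Elias--Bassalygo-type bound \cite{Bli05,ZVb} give
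\begin{equation}
\frac12\ln\frac{L}{L-1}-o(1)\le\Gamma_{L-1}(B)\le\overline\Gamma_{L-1}(B)\le\frac12\ln\frac{L}{L-1}+\frac{\ln L}{2(L-1)}+o(1). \label{eq:euclid}
\end{equation}
The two sides differ by a factor of about $\ln L$. The logarithm comes from counting the positions that the center of a list can take, and one may ask whether a construction better than random coding removes it. The paper \cite{ZV} also asks what happens for the $\ell_p$ norms, and whether the two notions of packing have the same optimal density.

We show that there are norms for which the logarithm cannot be removed, and for which its constant $1/2$ is correct as well. The converse holds for the ordinary notion and for every packing, with no assumption of lattice structure or randomness. It needs a list size close to $n$ or larger, and a body that we choose. The Euclidean problem for fixed $L$ remains open.

\section{Related works}
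\label{sec:related}

Upper bounds on the density of multiple packings of balls go back to Blachman and Few \cite{BF63} and Few \cite{Few64}. Blinovsky \cite{Bli05} stated both bounds in \eqref{eq:euclid} for the ordinary notion, and complete proofs are in \cite{ZV,ZVb}. Blinovsky and Litsyn \cite{BL11} improved the converse for spherical codes of low rate. For $L\le n$, we know of no earlier converse for ordinary translative multiple packings, in any norm, that gives a gap of larger order than $1/L$.

In Hamming spaces, Guruswami and Narayanan \cite{GN14} showed that converses are easier to prove under the average-radius notion. Zhang and Shangguan \cite{ZS26} recently determined the order of the optimal list size under that notion. Their result does not cover ordinary list-decoding.

More is known about coverings. Rogers \cite{Rog57} showed that every convex body has a covering of density $(1+o(1))n\ln n$, and Erd\H{o}s and Rogers \cite{ER62} obtained multiplicity $O(n\ln n)$. Their arrangement is an $O(n\ln n)$-fold packing whose density is proportional to its multiplicity. Dumer \cite{Dum07} halved the covering density for the ball. Bukh, Gao, Liu, Pikhurko and Sun \cite{BGLPS} showed that Poisson centers cannot do better than Dumer's constant for any body.

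The closest work to ours shows that the order $n\ln n$ is necessary for some bodies. Li and Liu \cite{LL26} proved this for lattice coverings, and OpenAI \cite{OAI26} proved it for all translative coverings. The idea of cutting a ball by a Poisson family of slabs, and then taking a union bound over arrangements, is due to this line of work. Section~\ref{sec:connect} explains what changes for packings.

\section{Our results}
\label{sec:results}

The first result determines the gap of certain bodies to first order. It follows from Theorems~\ref{thm:conv} and~\ref{thm:ach}.

\begin{corollary}
\label{cor:exact}
Let $n\to\infty$ and $n^{1-o(1)}\le L=o(n\ln n)$. There are symmetric convex bodies $K\subset\R^n$ with
\begin{equation}
\Gamma_{L-1}(K)=(1+o(1))\frac{\ln L}{2L}. \label{eq:exact}
\end{equation}
If moreover $L=o(n)$, the same bodies satisfy $\overline\Gamma_{L-1}(K)=(1+o(1))(\ln L)/(2L)$. Each body is contained in a Euclidean ball $B$, contains $n^{-o(1)}B$, and has volume $e^{-n^{o(1)}}|B|$.
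\end{corollary}

The right side of \eqref{eq:exact} is the leading term of the random coding bound in \eqref{eq:euclid}. For these norms, then, no construction improves that term. When $L=o(n)$, the two notions of packing also have the same gap to first order. In that range the factor $L-1$ in \eqref{eq:gap} does not affect \eqref{eq:exact}.

The second result determines the worst case over all norms. It follows from Theorem~\ref{thm:conv} and Proposition~\ref{prop:all}.

\begin{corollary}
\label{cor:worst}
Fix $A\ge1$. For large $n$ and $n^{0.95}\le L\le n^A$,
\begin{equation}
\sup_K\Gamma_{L-1}(K)\asymp\frac{\ln L}{L}+\sqrt{\frac{\ln L}{nL}}, \label{eq:worst}
\end{equation}
where $K$ ranges over symmetric convex bodies in $\R^n$ and the implied constants depend only on $A$.
\end{corollary}

Two special cases may help in reading these statements.
\begin{enumerate}
\item If $L=\lceil\alpha n\rceil$ with $\alpha>0$ fixed, the bodies of Corollary~\ref{cor:exact} have $\delta_{L-1}(K)=n^{1-1/(2\alpha)+o(1)}$. Density one is therefore reached at list size about $n/2$.
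\item For $L$ in the range of Corollary~\ref{cor:worst}, a bound $\delta_{L-1}(K)\ge cL$ with fixed $c>0$ holds for all symmetric $K$ only if $L=\Omega(n\ln n)$. The multiplicity of Erd\H{o}s and Rogers thus has the optimal order for packings.
\end{enumerate}
We have not optimized the exponent $0.95$.

\section{Our techniques}
\label{sec:techniques}

Our body $K$ behaves like a sparse random subset of a ball. The converse transfers the randomness from the body to the code.

First fix a code, and let the center of $K$ range over a small Gaussian \emph{cell}. The cell contains $n^{(1/2-o(1))n}$ nearly independent centers when $L\ge n^{1-o(1)}$. If the code is denser than the random coding bound, a second moment computation finds a center with $L$ points around it.

The code may depend on the body, however. We therefore restrict it to a \emph{window} and take a union bound over all discretized contents of the window. The window holds far more cells than codewords, so the union bound succeeds if the cells are independent.

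To make them independent, each cell examines only its own set of slabs. Two arguments show that the slabs it ignores are harmless. Slabs far from the cell remove a small union of half-spaces, and an $L^2$ estimate shows that the good centers do not fit in such a set. Slabs shared by two cells are rare because of the packing property itself: the codewords close to one facet all fit in one translate of $K$.

The matching construction is random coding with expurgation, as in \cite{ZV}. The average radius has no closed form in our norms, so we estimate the volume of the bad lists geometrically.

\section{Organization of the paper}

Sections~\ref{sec:notation} and~\ref{sec:prelim} fix notation and recall standard tools. Section~\ref{sec:def} defines the packings and the random body. The converse is proved in Section~\ref{sec:conv}, and the constructions are given in Section~\ref{sec:ach}. Section~\ref{sec:open} lists open questions.

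\section{Notation}
\label{sec:notation}

\noindent\textbf{Conventions.} Asymptotic notation refers to $n\to\infty$, and inequalities are asserted for large $n$. Points of a multiset are counted with multiplicity and ordered lexicographically.

\noindent\textbf{Geometry.} We write $\nm\cdot$ for the Euclidean norm, $\nm\cdot_K$ for the norm with unit ball $K$, and $|\cdot|$ for volume or cardinality. Put $B_\sigma:=\{u:\nm u^2\le n\sigma\}$ and $B:=B_1$. Then $|B_\sigma|=\sigma^{n/2}|B|$ and $|B|\le(2\pi e)^{n/2}$. The Gaussian measure on $\R^n$ with mean zero and covariance $sI$ is $\gamma_s$.

\section{Preliminaries}
\label{sec:prelim}

We use the following properties of a Poisson process $\Pi$ with intensity measure $\Lambda$; see \cite{LP}. Its restrictions to disjoint sets are independent. For $f\ge0$ we have $\E\exp\sum_{a\in\Pi}f(a)=\exp\int(e^f-1)\,d\Lambda$. Mecke's formula states that $\E\sum_{a\in\Pi}F(a,\Pi\setminus\{a\})=\int\E F(a,\Pi)\,d\Lambda(a)$ for $F\ge0$, and it iterates to tuples of distinct points.

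\begin{theorem}[Harris--FKG inequality; see \cite{LP}]
If $f$ and $g$ are bounded functions of a Poisson process and neither increases when points are added, then $\E fg\ge\E f\,\E g$.
\end{theorem}

\begin{theorem}[Brunn--Minkowski inequality]
If $A_1,\dots,A_L$ are compact convex sets in a Euclidean space and have the same volume, then $|\frac1L(A_1+\dots+A_L)|\ge|A_1|$.
\end{theorem}

We also use the usual Gaussian and chi-square tail bounds, and the following two consequences of the formula for the Gaussian density. If $A=-A$ and $b\in\R^n$, then
\begin{equation}
\gamma_s(A+b)\ge e^{-\nm b^2/(2s)}\gamma_s(A). \label{eq:shift}
\end{equation}
If $g$ is a real centered Gaussian of variance $s$, $c\ge0$ and $b\ge cs$, then
\begin{equation}
\E\big[e^{c|g|}\one\{|g|>b\}\big]\le2e^{cb-b^2/(2s)}. \label{eq:tilt}
\end{equation}

\section{Basic definitions and facts}
\label{sec:def}

\begin{definition}[Packings and densities]
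\label{def:pack}
The \emph{intensity} of $\cC\subset\R^n$ is $\limsup_{T\to\infty}|\cC\cap[-T,T]^n|/(2T)^n$. The density $\delta_{L-1}(K)$ is $|K|$ times the supremum of the intensities of $(L-1)$-fold packings of $K$. An \emph{average-radius} packing is a set in which any $L$ distinct points satisfy
\[
\min_{y\in\R^n}\frac1L\sum_{i=1}^L\nm{x_i-y}_K^2>1.
\]
The gap $\overline\Gamma_{L-1}(K)$ is defined as in \eqref{eq:gap}, using these packings.
\end{definition}

For a ball this is the definition of \cite{ZV}. We always have $\overline\Gamma_{L-1}\ge\Gamma_{L-1}$, and both gaps are unchanged when $K$ is dilated.

\begin{fact}[Tiling, as in \cite{ZV}]
\label{fact:tile}
The part of a packing inside a large cube can be repeated periodically, with corridors between the copies whose width does not depend on the size of the cube. The result is a packing of the same kind. Hence periodic packings approach the optimal density. Also, if a random packing has on average at least $\lambda$ points per unit volume in every cube, then there are packings of intensity arbitrarily close to $\lambda$ or larger.
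\end{fact}

\subsection{The random body}

Let $\omega$ be a parameter satisfying
\begin{equation}
(1+n/L)\ln^2(nL)\le\omega\le n^{1/16}. \label{eq:H}
\end{equation}
Then $\omega\to\infty$ and $nL\le e^{\sqrt\omega}$. Put $t:=\sqrt n/\omega$. A unit vector $a$ \emph{cuts} a point $u$ if $|\ip au|>t$. For a finite set $\Pi'$ of unit vectors, let $K(\Pi')$ be the set of points of $B$ cut by no element of $\Pi'$.

Let $\Pi$ be a Poisson process on the unit sphere with uniform intensity and total mass $M$. Let $m(\sigma)$ be the expected number of $a\in\Pi$ that cut a given point with $\nm u^2=n\sigma$. We choose $M$ so that $m(1)=\omega$, and set
\[
K:=K(\Pi),\qquad p(u):=\Pr[u\in K],\qquad V:=\E|K|.
\]
Thus $\omega^{-1}B\subset K\subset B$. For $u\in B$ we have $p(u)=e^{-m(\nm u^2/n)}\ge e^{-\omega}$, so $V\ge e^{-\omega}|B|$.

\begin{lemma}
\label{lem:cap}
The following hold.
\begin{enumerate}
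\item[(a)] $m(\sigma)\le\omega e^{-(1-\sigma)t^2/3}$ for $\sigma\le1$.
\item[(b)] $m(\sigma)\ge\omega/2$ for $\sigma\ge1-\omega^{3/2}/n$.
\item[(c)] If $u\in B_{1+\rho}$, $0\le\rho\le0.1$ and $y\ge0$, the expected number of $a\in\Pi$ with $|\ip au|>(1-y)t$ is at most $\omega e^{(\rho+5y)t^2}$.
\item[(d)] If $u,u'\in B$ and $\nm{u\pm u'}\ge2\omega^2$ for both signs, the expected number of $a\in\Pi$ that cut both points is at most $2\omega e^{-\omega^2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(b)$ be the probability that the squared first coordinate of a uniform unit vector exceeds $b$. Then $m(\sigma)=M\psi(\omega^{-2}/\sigma)$, and for $0<b<1$,
\[
\psi(b)=c_n\int_0^{1-b}r^{(n-3)/2}(1-r)^{-1/2}\,dr,\qquad c_n\ge\tfrac12 .
\]
For $b\le b'<1$ put $\kappa=(1-b')/(1-b)$. Substituting $r\mapsto\kappa r$ in $\psi(b')$ gives
\begin{equation}
\sqrt{b/b'}\,\kappa^{(n-1)/2}\le\psi(b')/\psi(b)\le\kappa^{(n-1)/2}. \label{eq:psi}
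\end{equation}
Take $b=\omega^{-2}$ and $b'=b/\sigma$. For (a), use $\kappa\le1-\omega^{-2}(1-\sigma)$; if $b'\ge1$ then $m(\sigma)=0$. For (b), at $\sigma=1-\omega^{3/2}/n$ we have $\kappa^{(n-1)/2}\ge1-\omega^{-1/2}$, and $m$ is nondecreasing.

For $\sigma\ge1$, taking $b'=\omega^{-2}$ and $b=b'/\sigma$ in \eqref{eq:psi} gives $m(\sigma)\le\omega e^{(\sigma-1)t^2}$. The expectation in (c) is at most $m((1+\rho)/(1-y)^2)$, and $(1-y)^{-2}\le1+4y$ for $y\le1/4$. This proves (c) for $y\le1/4$. For larger $y$, use $\psi(\omega^{-2})\ge n^{-1}(1-\omega^{-2})^{n/2}\ge e^{-t^2}$, which gives $M\le\omega e^{t^2}$.

A vector that cuts both $u$ and $u'$ cuts one of $(u\pm u')/2$. Both of these have squared norm at most $n-\omega^4$, so (d) follows from (a).
\end{proof}

Let $q(u):=p(u)$ if $n-\omega^{3/2}\le\nm u^2\le n$, and $q(u):=0$ otherwise. By Lemma~\ref{lem:cap}(b), the nonzero values of $q$ lie in $[e^{-\omega},e^{-\omega/2}]$. Moreover,
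\begin{equation}
\int q\ge V-e^{-\omega^{3/2}/2}|B|. \label{eq:q}
\end{equation}

\section{Upper bounds on the density of all packings}
\label{sec:conv}

\begin{theorem}
\label{thm:conv}
Assume \eqref{eq:H} and put $\ell:=\frac n2\ln(n/\omega^{15})$. With probability $1-o(1)$,
\[
n\,\Gamma_{L-1}(K)\ge c\Big(\frac\ell L+\sqrt{\frac\ell L}\Big),
\]
where $c>0$ is absolute. If also $L=o(n\ln n)$, then $n\,\Gamma_{L-1}(K)\ge(1-o(1))\ell/L$ with probability $1-o(1)$.
\end{theorem}

\begin{remark}
By \eqref{eq:H}, $\frac1{32}n\ln n\le\ell\le\frac12n\ln n$. If $\omega=n^{o(1)}$, then $\ell=(\frac12-o(1))n\ln n$.
\end{remark}

Define $\beta>0$ and $\mu>0$ by
\begin{equation}
\mu=\frac{4\ell}{e^\beta-1-\beta},\qquad \mu+\frac\ell\beta=L+3. \label{eq:beta}
\end{equation}
The left side of the second equation decreases from $\infty$ to $0$ as $\beta$ grows, so there is a unique solution. With $\chi=\ell/(L+3)$, we have $\beta\asymp\chi+\sqrt\chi$, and $\beta\sim\chi$ as $\chi\to\infty$. In particular $\beta=o(\omega)$ and $e^{-\omega}\le\mu\le L$. The quantity
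\[
\ln\frac{L+3}\mu=\ln\Big(1+\frac{e^\beta-1-\beta}{4\beta}\Big)
\]
is of order $\beta$, and it is asymptotic to $\beta$ as $\beta\to\infty$. Since $1/L=o(\sqrt\chi)$, the theorem follows once we show that with probability $1-o(1)$,
\begin{equation}
\delta_{L-1}(K)\le e^{3/L}\mu. \label{eq:goal}
\end{equation}

The window has variance $s$ and a cell has variance $\tau$. These and the other parameters are
\begin{gather*}
s=\omega^{-5},\qquad\tau=\omega^{-10},\qquad k=n\tau,\qquad h=\omega^2k,\qquad\varrho=e^{-6k},\\
t_1=(1-\omega^{-8})t,\qquad t_2=(1-2\omega^{-6})t,\qquad Q=(1+s)^{n/2}e^{2h},\qquad J=\lceil Qe^h\rceil .
\end{gather*}
We will use $\omega^6\le k=o(n)$, $\omega^{-8}t^2=k$ and $st^2=\omega h$. The \emph{window} is the shell
\[
\cS:=\{x:\big|\nm x^2-n(1+s)\big|\le h\}\subset B_{1+2s}.
\]

For a finite multiset $X\subset\cS$ and $v\in\R^n$, put $X(v):=X\cap(v+B_{1+2\tau})$ and
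\[
R(X,v):=\Big\{w:\nm w^2\le2k,\ \sum_{x\in X(v)}q(x-v-w)\ge\mu\Big\}.
\]
We call $v$ \emph{rich} for $X$ if $\gamma_\tau(R(X,v))\ge\varrho$. This notion does not depend on $\Pi$. The first two lemmas treat one center and one cell.

\begin{lemma}
\label{lem:tail}
Let $u_1,\dots,u_d$ be points, not necessarily distinct, with $q(u_i)>0$, $d\le e^{2\omega}$ and $\sum_iq(u_i)\ge\mu$. With probability at least $e^{-\ell-5\omega}$, at least $L$ of them lie in $K$.
\end{lemma}

\begin{lemma}
\label{lem:cell}
Let $|X|\le Q$, let $v$ be rich for $X$, and let $\cA$ be a Borel subset of the unit sphere. There is an event of probability at least $1/2$, determined by $\Pi\cap\cA$, on which the following holds. For every union $U$ of open half-spaces with $\gamma_{2\tau}(U)\le\varrho^3$, there is $w\notin U$ such that $v+w+K(\Pi\cap\cA)$ contains at least $L$ points of $X(v)$.
\end{lemma}

The third lemma collects properties of $\Pi$ that involve no code. Call $u\in B$ \emph{regular} if $\gamma_\tau(\{w:u-w\in K\})\ge e^{-5k}$. Call $x\in B_{1+2s}$ \emph{admissible} if $x-\epsilon\frac t2a\in K$ for all $a\in\Pi$ and $\epsilon=\pm1$ with $\epsilon\ip ax>t_2$. Define
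\begin{align*}
I_1&:=\int_{B_{1+2\tau}}\sum_{a\in\Pi}\one\{|\ip au|>t_1\}\,du,\\
I_2&:=\int_{B_{1+2\tau}}\sum_{a\in\Pi}\one\{|\ip au|\le t_1\}\,\gamma_{2\tau}(\{w:a\text{ cuts }u-w\})\,du.
\end{align*}

\begin{lemma}
\label{lem:typ}
With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(P1)] $(1-1/L)V\le|K|\le(1+1/L)V$.
\item[(P2)] The irregular points of $B$ have volume at most $e^{-\omega^2}|B|$.
\item[(P3)] The inadmissible points of $B_{1+2s}$ have volume at most $e^{-h}|B|$.
\item[(P4)] $I_1\le e^{8k}|B|$.
\item[(P5)] $I_2\le e^{-\omega k}|B|$.
\end{enumerate}
\end{lemma}

\subsection{Positive correlation and proof of Lemma~\ref{lem:tail}}

Put $\xi_i=\one\{u_i\in K\}$, $p_i=q(u_i)$ and $Y_j=\sum_{i\le j}(\xi_i-p_i)$. Each $\xi_i$ is nonincreasing in $\Pi$. Let
\[
\Delta=L+2-\mu,\qquad g(y)=e^{\beta\min(y,\Delta)},\qquad\pi=\max_{0\le j\le d}\Pr[Y_j\ge\Delta-1].
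\]
By \eqref{eq:beta}, $\beta(\Delta+1)=\ell$. We have
\[
g(Y_j)\ge g(Y_{j-1})e^{\beta(\xi_j-p_j)}-e^\ell\,\one\{Y_{j-1}\ge\Delta-1\}.
\]
Indeed, this is an equality if $Y_{j-1}<\Delta-1$, and otherwise the right side is at most zero. Put $r_j=\E e^{\beta(\xi_j-p_j)}\ge1$. The Harris--FKG inequality gives $\E g(Y_j)\ge r_j\E g(Y_{j-1})-\pi e^\ell$. Dividing by $r_1\cdots r_j$ and summing over $j$ yields
\begin{equation}
\frac{\E g(Y_d)}{r_1\cdots r_d}\ge1-d\pi e^\ell. \label{eq:growth}
\end{equation}

The inequality $\sinh\beta\ge\beta$ is equivalent to $(e^\beta-1)^2\le2e^\beta(e^\beta-1-\beta)$. Since $p_je^\beta\le1/2$, it follows that
\[
\ln r_j\ge p_j(e^\beta-1-\beta)-\tfrac12p_j^2(e^\beta-1)^2\ge\tfrac12p_j(e^\beta-1-\beta).
\]
Hence $r_1\cdots r_d\ge e^{2\ell}$, while $g\le e^\ell$. So the left side of \eqref{eq:growth} is at most $1/2$, and $\pi\ge e^{-\ell}/(2d)$.

Let $j$ attain $\pi$. The variable $Y_d-Y_j$ has mean zero and is at most $d$, so it is at least $-1$ with probability at least $1/(d+1)$. Applying Harris--FKG again,
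\[
\Pr[Y_d\ge\Delta-2]\ge\frac{e^{-\ell}}{2d(d+1)}\ge e^{-\ell-5\omega}.
\]
On this event $\sum_i\xi_i\ge\mu+\Delta-2=L$. \qed

\subsection{Second moments and proof of Lemma~\ref{lem:cell}}

Write $R=R(X,v)$ and $\Pi'=\Pi\cap\cA$. For $w\in R$, list the points $x-v-w$ with $x\in X(v)$ and $q(x-v-w)>0$. Let $S(w)$ be the shortest initial segment of this list whose $q$-values sum to at least $\mu$. Then $|S(w)|\le\mu e^\omega+1\le e^{2\omega}$.

Let $E_w$ be the event that at least $L$ points of $S(w)$ lie in $K(\Pi')$. Since $K(\Pi')\supset K$, Lemma~\ref{lem:tail} gives $\Pr[E_w]\ge e^{-\ell-5\omega}$. Define a random measure of expected mass one by
\[
\nu(dw):=\frac{\one_R(w)}{\gamma_\tau(R)}\,\frac{\one_{E_w}}{\Pr[E_w]}\,\gamma_\tau(dw).
\]

Call $(w,w')\in R^2$ \emph{close} if $\nm{u\pm u'}<2\omega^2$ for some $u\in S(w)$, some $u'\in S(w')$ and some sign. For fixed $w$, the close $w'$ lie in at most $2e^{2\omega}Q$ balls of radius $2\omega^2$. Each ball has $\gamma_\tau$-measure at most $(4e\omega^{14}/n)^{n/2}$. Therefore
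\begin{equation}
\iint_{\text{close}}\frac{\Pr[E_w\cap E_{w'}]}{\Pr[E_w]\Pr[E_{w'}]}\,\gamma_\tau(dw)\gamma_\tau(dw')\le2e^{7\omega}Q\Big(\frac{4e}\omega\Big)^{n/2}\le e^{-3n}. \label{eq:close}
\end{equation}

Now suppose that $(w,w')$ is not close. Let $H$ and $H'$ be the sets of unit vectors that cut some point of $S(w)$ and of $S(w')$, respectively. By Lemma~\ref{lem:cap}(d), $H\cap H'$ has intensity at most $\varsigma:=2\omega e^{4\omega-\omega^2/3}=o(1)$. Let $\tilde E$ be the event $E_{w'}$ computed from $\Pi'\setminus H$. It contains $E_{w'}$ and is independent of $E_w$. It implies $E_{w'}$ when $\Pi'\cap H\cap H'$ is empty, so $\Pr[E_{w'}]\ge e^{-\varsigma}\Pr[\tilde E]$. Thus
\begin{equation}
\Pr[E_w\cap E_{w'}]\le e^\varsigma\Pr[E_w]\Pr[E_{w'}]. \label{eq:far}
\end{equation}
Equations \eqref{eq:close} and \eqref{eq:far} give $\E\nu(\R^n)^2\le e^\varsigma+\varrho^{-2}e^{-3n}=1+o(1)$. By Chebyshev's inequality, $\nu(\R^n)\ge1/2$ with probability $1-o(1)$.

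Let $f$ be the density of $\nu*\gamma_\tau$ with respect to $\gamma_{2\tau}$. A Gaussian integral gives $\int f^2\,d\gamma_{2\tau}=\iint G\,d\nu\,d\nu$, where
\[
G(w,w')=(4/3)^{n/2}\exp\Big(\frac{\nm{w+w'}^2}{3\tau}-\frac{\nm w^2+\nm{w'}^2}{2\tau}\Big).
\]
We have $\iint G\,d\gamma_\tau\,d\gamma_\tau=1$, and $G\le e^n$ on $R^2$. So \eqref{eq:close} and \eqref{eq:far} give $\E\int f^2\,d\gamma_{2\tau}\le2\varrho^{-2}$. It follows that the event
\begin{equation}
\nu(\R^n)\ge\tfrac12,\qquad\int f^2\,d\gamma_{2\tau}\le8\varrho^{-2} \label{eq:success}
\end{equation}
has probability at least $1/2$.

Assume \eqref{eq:success}, and suppose that a union $U$ of open half-spaces contains every $w\in R$ for which $E_w$ holds. A point of $U$ stays in $U$ with probability at least $1/2$ when Gaussian noise is added. By the Cauchy--Schwarz inequality,
\[
\tfrac12\le\nu(U)\le2\int_Uf\,d\gamma_{2\tau}\le2\sqrt8\,\varrho^{-1}\gamma_{2\tau}(U)^{1/2}.
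\]
Hence $\gamma_{2\tau}(U)\ge\varrho^2/128>\varrho^3$, which proves the lemma. \qed

\subsection{Typical bodies and proof of Lemma~\ref{lem:typ}}

(P1) For $u,u'\in B$ we have $\Pr[u,u'\in K]=p(u)p(u')e^{\varsigma(u,u')}$, where $\varsigma(u,u')$ is the expected number of $a\in\Pi$ cutting both points. Lemma~\ref{lem:cap}(d) applies to all but a fraction $2(4\omega^4/n)^{n/2}$ of the pairs. So the variance of $|K|$ is at most $e^{-\omega^2/4}V^2$, and Chebyshev's inequality applies.

For the other four properties, we bound the expectation and apply Markov's inequality.

(P2) Fix $u\in B$. The symmetric set $A=\{g:\nm g^2\le2k,\ |\ip gu|\le k/2\}$ has $\gamma_\tau(A)\ge1/2$. For $w\in A+3\tau u$,
\[
\nm{u-w}^2\le n(1-3\tau)^2+3k\le n(1-\tau).
\]
By \eqref{eq:shift}, $\gamma_\tau(A+3\tau u)\ge\frac12e^{-9k/2}$. By Lemma~\ref{lem:cap}(a), each such point $u-w$ is outside $K$ with probability at most $\omega e^{-\tau t^2/3}$. If $u$ is irregular, this happens for at least half of the measure of $A+3\tau u$. Thus $u$ is irregular with probability at most $2\omega e^{-\tau t^2/3}$, and $\tau t^2\ge\omega^4$.

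(P3) Fix $x\in B_{1+2s}$. By Lemma~\ref{lem:cap}(c), the expected number of $a\in\Pi$ with $|\ip ax|>t_2$ is at most $\omega e^{3st^2}$. For such an $a$ and the appropriate sign, the point $x'=x-\epsilon\frac t2a$ satisfies
\[
\nm{x'}^2\le n(1+2s)-tt_2+t^2/4\le n\big(1-\tfrac13\omega^{-2}\big).
\]
By Lemma~\ref{lem:cap}(a), the other elements of $\Pi$ cut $x'$ with probability at most $\omega e^{-n/(9\omega^4)}$. The vector $a$ itself cuts $x'$ only if $|\ip ax|>3t/2$, and the expected number of such $a$ is at most $m(1/2)\le\omega e^{-t^2/6}$. By Mecke's formula, $x$ is inadmissible with probability at most $e^{-n/(10\omega^4)}$. Finally, $|B_{1+2s}|\le e^{n/\omega^5}|B|$ and $h=n/\omega^8$.

(P4) We have $|B_{1+2\tau}|\le e^k|B|$, so Lemma~\ref{lem:cap}(c) gives $\E I_1\le e^{7k}|B|$.

(P5) If $w\sim\gamma_{2\tau}$, then $g=\ip aw$ is Gaussian with variance $2\tau$ for every $a$. A contribution to $I_2$ requires $|g|>\omega^{-8}t$ and $|\ip au|>t-|g|$. By Lemma~\ref{lem:cap}(c) and \eqref{eq:tilt},
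\[
\E I_2\le e^k|B|\,\omega e^{2\tau t^2}\,\E\big[e^{5t|g|}\one\{|g|>\omega^{-8}t\}\big]\le e^{7k-\omega^2k/4}|B|. \tag*{\qed}
\]

\subsection{Independent cells and the union bound}
\label{sec:union}

Put $\eta=1/(nL\omega)$. Independently of $\Pi$ and of each other, draw $v_1,\dots,v_J\sim\gamma_s$ and a uniform offset $o\in\R^n/\eta\Z^n$. For a finite multiset $X\subset\cS$, define
\begin{align*}
\cA(X,v)&:=\{a:\ |\ip av|\le\omega^{-6}t\ \text{ and }\ |\ip a{x-v}|>t_1\text{ for some }x\in X(v)\},\\
\cA_j(X)&:=\cA(X,v_j)\setminus\bigcup_{i<j}\cA(X,v_i).
\end{align*}
Say that $j$ is \emph{successful} for $X$ if $|X|\le Q$, $v_j$ is rich for $X$, and the event \eqref{eq:success} holds for $(X,v_j,\cA_j(X))$. Let $r(X)$ be the number of $j$ with $v_j$ rich, and let $z(X)$ be the number of successful $j$.

Fix $o$, the $v_j$, and an $X$ with $|X|\le Q$. The sets $\cA_j(X)$ are disjoint, so the rich indices succeed independently, each with probability at least $1/2$. Thus $\E e^{-z(X)}\le e^{-r(X)/4}$, and the inequality
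\begin{equation}
z(X)\ge r(X)/4-Qn\omega \label{eq:count}
\end{equation}
fails with probability at most $e^{-Qn\omega}$.

The grid $o+\eta\Z^n$ has at most $(3\sqrt n/\eta)^n\le e^{n\omega/2}-1$ points in $\cS$. So at most $e^{Qn\omega/2}$ multisets of size at most $Q$ are supported on these points. The probability that \eqref{eq:count} fails for one of them is at most $e^{-2n}$. By Markov's inequality, $\Pi$ has the following property with probability $1-o(1)$.
\begin{enumerate}
\item[(P6)] With probability at least $1-e^{-n}$ over $(o,v_1,\dots,v_J)$, inequality \eqref{eq:count} holds for every multiset $X\subset\cS\cap(o+\eta\Z^n)$ with $|X|\le Q$.
\end{enumerate}

\subsection{A random window and proof of Theorem~\ref{thm:conv}}

Fix $\Pi$ satisfying (P1)--(P6), and suppose that \eqref{eq:goal} fails. By (P1), the body $(1+\frac1{nL})K$ then has an $(L-1)$-fold packing of intensity greater than $(1+1/L)\mu/V$.

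Round every point to $\eta\Z^n$. The rounding errors lie in $\frac1{nL}K$, because $\omega^{-1}B\subset K$. With Fact~\ref{fact:tile}, we obtain a multiset $\cC\subset\eta\Z^n$ with fewer than $L$ points in each translate of $K$. It is periodic in each coordinate with a period in $\eta\Z$, and its intensity $\lambda$ satisfies
\begin{equation}
\lambda V\ge(1+1/L)\mu,\qquad\lambda|B|\le e^{2\omega}. \label{eq:lambda}
\end{equation}
The second inequality follows from $\lambda|K|\le L$ and (P1).

Draw $y$ uniformly from a period cube, independently of the $v_j$, and set $X:=(\cC-y)\cap\cS$. Then $X\subset o+\eta\Z^n$ with $o=-y$, which is a uniform offset. From now on, probabilities refer to $y$ and the Gaussian variables. For every measurable $F\ge0$,
\begin{equation}
\E_y\sum_{x\in\cC-y}F(x)=\lambda\int F. \label{eq:campbell}
\end{equation}

\emph{Step 1: a cell is rich with probability at least $\varrho$.} Let $v\sim\gamma_s$ and $w\sim\gamma_\tau$ be independent of each other and of $y$. Define
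\[
Z:=\sum_{x\in X(v)}q(x-v-w)\,\one\{x-v-w\text{ is regular}\}.
\]
For $q(u)>0$, Gaussian and chi-square tail bounds show that $u+w\in B_{1+2\tau}$ and $u+w+v\in\cS$ with probability at least $1-e^{-\omega^2}$. Here the relevant exponents are constant multiples of $k$ and of $h^2/(ns)$, both of which are at least $\omega^5$. Combining this with \eqref{eq:campbell}, \eqref{eq:q}, (P2) and \eqref{eq:lambda},
\[
\E Z\ge(1-e^{-\omega})\lambda V\ge\Big(1+\frac1{2L}\Big)\mu.
\]

The packing property gives $\sum_{x\in X}\gamma_\tau(\{w':x-v-w-w'\in K\})\le L$. Each regular point contributes at least $e^{-5k}$ to this sum, so $Z\le Le^{5k}$ always. Therefore
\[
\Pr[Z\ge\mu]\ge\frac{\mu e^{-5k}}{2L^2}\ge3\varrho.
\]
Also $\Pr[\nm w^2>2k]\le e^{-n/8}\le\varrho$. So $\E\gamma_\tau(R(X,v))\ge2\varrho$, and $v$ is rich with probability at least $\varrho$.

\emph{Step 2: many cells are successful.} By \eqref{eq:campbell}, $\E|X|\le e^{2\omega}(1+s)^{n/2}e^{h/2}$, so $\Pr[|X|>Q]\le e^{-h}$. Also $Qn\omega/J\le n\omega e^{-h}$. Step 1 and (P6) now give
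\begin{equation}
\E z(X)\ge(1/4-o(1))\varrho J. \label{eq:many}
\end{equation}

\emph{Step 3: each slab is used by few cells.} By (P3) and \eqref{eq:campbell}, every point of $X$ is admissible, except with probability at most $e^{2\omega-h}$. Fix a $y$ for which this holds, and fix $a\in\Pi$.

The points $x\in X$ with $\ip ax>t_2$ all lie in $\frac t2a+K$, so there are fewer than $L$ of them. The same holds for $-a$. If $a\in\cA(X,v)$, then $|\ip av|\le\omega^{-6}t$, and $x-v\in B_{1+2\tau}$ for some $x\in X$ with $|\ip ax|>t_2$. There are fewer than $2L$ choices for this $x$.

Fix one of them, and put $b=|\ip ax|$. We apply Markov's inequality to $e^{-\nm{x-v}^2/2}$, and integrate over the component of $v\sim\gamma_s$ orthogonal to $a$:
\begin{align*}
&\Pr_v\big[x-v\in B_{1+2\tau},\ |\ip av|\le\omega^{-6}t\big]\\
&\qquad\le e^{n/2+k}(1+s)^{-(n-1)/2}\exp\Big(-\frac{\nm x^2-b^2}{2(1+s)}-\frac{b^2}2+\omega^{-6}bt\Big)\\
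&\qquad\le2(1+s)^{-n/2}e^{k+h/2-st^2/3}.
\end{align*}
The last line uses $\nm x^2\ge n(1+s)-h$, $b>t_2$ and $\omega^{-6}=s/\omega$. Since $st^2=\omega h$, we conclude that
\begin{equation}
J\cdot\Pr_v[a\in\cA(X,v)]\le e^{-\omega h/4}. \label{eq:usage}
\end{equation}

\emph{Step 4: the ignored slabs are harmless.} Call $(x,a)\in X(v_j)\times\Pi$ a \emph{local pair} for $j$ if $|\ip a{x-v_j}|>t_1$. Call $j$ \emph{clean} if $a\in\cA_j(X)$ for every local pair $(x,a)$.

By \eqref{eq:campbell} and (P4), the expected number of local pairs is at most $\lambda I_1\le e^{9k}$. If a local pair has $a\notin\cA_j(X)$, then either $|\ip a{v_j}|>\omega^{-6}t$, or $a\in\cA(X,v_i)$ for some $i<j$. For each fixed $a$, the first alternative has probability at most $2e^{-\omega k/2}$. Applying \eqref{eq:campbell} conditionally on $v_j$, the expected number of pairs of the first kind is at most $2e^{9k-\omega k/2}$. The $v_i$ with $i<j$ are independent of $(y,v_j)$, so \eqref{eq:usage} bounds the second kind. Altogether,
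\[
\Pr[j\text{ is not clean}]\le e^{2\omega-h}+e^{9k}\big(2e^{-\omega k/2}+e^{-\omega h/4}\big)=o(\varrho).
\]

Next, let $U_j$ be the set of $w$ such that $a$ cuts $x-v_j-w$ for some pair $(x,a)\in X(v_j)\times\Pi$ that is not local. This is a union of open half-spaces. By \eqref{eq:campbell} and (P5), $\E\gamma_{2\tau}(U_j)\le\lambda I_2\le e^{2\omega-\omega k}$. So $\Pr[\gamma_{2\tau}(U_j)>\varrho^3]=o(\varrho)$.

\emph{Step 5: the contradiction.} By \eqref{eq:many} and Step 4, there is an outcome in which some $j$ is successful and clean and has $\gamma_{2\tau}(U_j)\le\varrho^3$. Lemma~\ref{lem:cell} gives $w\notin U_j$ and $L$ points $x\in X(v_j)$ with
\[
x-v_j-w\in K(\Pi\cap\cA_j(X)).
\]
Suppose that some $a\in\Pi$ cuts one of these points $x-v_j-w$. If $(x,a)$ is local, then $a\in\cA_j(X)$ because $j$ is clean, which is impossible. If $(x,a)$ is not local, then $w\in U_j$, which is also impossible. So $y+v_j+w+K$ contains $L$ points of $\cC$. This contradiction proves \eqref{eq:goal} and the theorem. \qed

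\subsection{Connections to \cite{LL26} and \cite{OAI26}}
\label{sec:connect}

In \cite{LL26}, a point is shown to be uncovered by exhibiting slabs that exclude each nearby center. Such a witness survives when more slabs are added, so most slabs can be ignored. An overloaded translate is a witness of the opposite kind, since any one slab may destroy it. This is why we need the half-space statement in Lemma~\ref{lem:cell} and Steps 3 and 4 above.

We use no result of either paper. We know \cite{OAI26} only through its stated theorem, and we claim no priority for restricting an arrangement to a finite window.

\section{Lower bounds on the density}
\label{sec:ach}

\begin{theorem}
\label{thm:ach}
Assume \eqref{eq:H}. With probability $1-o(1)$,
\[
n\,\Gamma_{L-1}(K)\le\frac{n\ln(en\omega^3)}{2(L-1)}+O(1),\qquad
n\,\overline\Gamma_{L-1}(K)\le\frac{n\ln(en\omega^3)}{2(L-1)}+\ln n+O(1).
\]
\end{theorem}

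The proof rests on the fact that the center of a list can be moved by about $\omega^{-3/2}$ in a random direction at little cost. Put $s':=1/(n\omega^3)$.

\begin{lemma}
\label{lem:move}
With probability $1-o(1)$, every $u\in K$ satisfies
\[
\gamma_{s'}\big(\{w:u-w\notin(1+1/n)K\}\big)\le\frac1{2L}.
\]
\end{lemma}

\subsection{Nearly tight slabs and proof of Lemma~\ref{lem:move}}

For $u\in B$, put $d_a(u)=\max(0,t-|\ip au|)$ and $W(u)=\sum_{a\in\Pi}e^{-\omega nd_a(u)/t}$. Grouping the terms by the integer part of the exponent and using Lemma~\ref{lem:cap}(c),
\[
\E W(u)\le\sum_{j\ge0}e^{-j}\,\omega e^{5(j+1)/\omega^3}\le2\omega.
\]
Each term is at most one, so $\E e^{W(u)}\le e^{4\omega}$ and $\Pr[W(u)>n^2]\le e^{4\omega-n^2}$. The ball $B$ has a net of mesh $t/(\omega n)$ with at most $(3n\omega^2)^n$ points. Moving $u$ by the mesh changes $W$ by a factor of at most $e$. Hence, with probability $1-o(1)$, we have $W\le en^2$ on all of $B$.

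Let $u\in K$ and $w\sim\gamma_{s'}$. The probability that $|\ip a{u-w}|>(1+1/n)t$ for some $a\in\Pi$ is at most
\[
\sum_{a\in\Pi}2\exp\Big(-\frac{(d_a(u)+t/n)^2}{2s'}\Big)\le2e^{-\omega/2}W(u)\le\frac1{4L}.
\]
Also, $u-w\in(1+1/n)B$ unless $\nm w^2>1$ or $|\ip uw|>1/2$. The variance of $\ip uw$ and the mean of $\nm w^2$ are at most $\omega^{-3}$, so Gaussian and chi-square tail bounds show that this has probability at most $1/(4L)$. \qed

\subsection{Expurgation and proof of Theorem~\ref{thm:ach}}

Let $\cD\subset\R^{n(L-1)}$ be the set of $(x_2,\dots,x_L)$ such that $0,x_2,\dots,x_L$ lie in a translate of $K$. Fix a point of $\cD$. By Lemma~\ref{lem:move}, a $\gamma_{s'}$-random shift of its center keeps all $L$ points in the translate of $(1+1/n)K$ with probability at least $1/2$. The centers with this property therefore have volume at least $\frac12(2\pi s')^{n/2}$. Integrating over $\cD$,
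\[
\tfrac12(2\pi s')^{n/2}|\cD|\le|(1+1/n)K|^L\le(e|K|)^L.
\]
Since $|K|\le(2\pi e)^{n/2}$, this gives
\begin{equation}
|\cD|\le2e^L(en\omega^3)^{n/2}|K|^{L-1}. \label{eq:D}
\end{equation}

Take a Poisson process on $\R^n$ whose intensity $\lambda$ satisfies $\lambda^{L-1}|\cD|/(L-1)!=1/2$. Delete every point that belongs to an $L$-subset contained in a translate of $K$. By Mecke's formula, at least half of the points survive on average. Fact~\ref{fact:tile} gives $\delta_{L-1}(K)\ge\lambda|K|/2$. The first bound follows from \eqref{eq:D} and $(L-1)!\ge((L-1)/e)^{L-1}$.

For the second bound, let $\cD(r)$ be the image of $r_1K\times\dots\times r_LK$ under the map $(u_i)\mapsto(u_i-u_1)_{i\ge2}$. Thus $\cD=\cD(1,\dots,1)$. If a list violates the average-radius condition, its distances to some center sum to at most $L$. Rounding the distances up, the list lies in $\cD(r)$ for some $r$ with nonnegative entries in $\frac1n\Z$ and sum $(1+1/n)L$. There are at most $(e(n+2))^L$ such vectors $r$.

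The cyclic shifts of $r$ give convex sets of equal volume, and their Minkowski average is $(1+1/n)\cD$. By the Brunn--Minkowski inequality, $|\cD(r)|\le e^L|\cD|$. The violating lists therefore have volume at most $(e^2(n+2))^L|\cD|$. The same expurgation proves the second bound. \qed

\subsection{Arbitrary bodies and proofs of Corollaries~\ref{cor:exact} and~\ref{cor:worst}}

The next bound is the standard net argument in the style of \cite{Rog57,ER62}. We include it for completeness.

\begin{proposition}
\label{prop:all}
Every symmetric convex body $K\subset\R^n$ satisfies $n\,\Gamma_{L-1}(K)\le C(\chi'+\sqrt{\chi'})$, where $\chi'=n\ln(nL)/L$, $n,L\ge2$, and $C$ is absolute.
\end{proposition}

\begin{proof}
Put $\zeta=1/(nL)$ and $K'=(1+\zeta)K$, and take a maximal $\zeta$-separated set in $\nm\cdot_K$. Call the translates of $K'$ centered at this set \emph{test bodies}. Every translate of $K$ lies in a test body. By comparing volumes, every point lies in at most $(3nL)^n$ test bodies.

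Take a Poisson process with mean $(L-1)e^{-\vartheta}$ on each test body, and delete all points of the test bodies that contain at least $L$ points. What remains is an $(L-1)$-fold packing of $K$. By Mecke's formula and the Poisson tail bound, a point is deleted with probability at most
\[
(3nL)^n\exp\big(-(L-1)(\vartheta-1+e^{-\vartheta})\big).
\]
We have $\vartheta-1+e^{-\vartheta}\ge\frac13\min(\vartheta,\vartheta^2)$. So this probability is at most $1/L$ when $\vartheta$ is a large enough constant multiple of $\chi'+\sqrt{\chi'}$. Fact~\ref{fact:tile} then gives $n\,\Gamma_{L-1}(K)\le\vartheta+3/L$.
\end{proof}

For both corollaries take $\omega=(1+n/L)\ln^2(nL)$, which satisfies \eqref{eq:H} in their ranges.

In Corollary~\ref{cor:exact}, $\omega=n^{o(1)}$ and $\ln L\sim\ln n$. The main terms in Theorems~\ref{thm:conv} and~\ref{thm:ach} are then both $(1+o(1))n\ln L/(2L)$. This quantity tends to infinity when $L=o(n\ln n)$, and it dominates $\ln n$ when $L=o(n)$. The geometric claims follow from $\omega^{-1}B\subset K\subset B$ and (P1).

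In Corollary~\ref{cor:worst}, $\ell\asymp n\ln(nL)\asymp n\ln L$. Theorem~\ref{thm:conv} and Proposition~\ref{prop:all} give the two sides of \eqref{eq:worst}. \qed

\section{Open questions}
\label{sec:open}

\begin{enumerate}
\item Is $\Gamma_{L-1}(B)$ of order $(\ln L)/L$ for the Euclidean ball, either for large fixed $L$ or for $L$ close to $n$? Our proof uses the randomness of the body and gives no information on this.
\item How small can $L$ be in Corollary~\ref{cor:worst}? The union bound needs the body to contain more random bits than are required to describe a window. A rough count suggests that this approach stops near $L=\sqrt n$, so fixed $L$ would need a different idea.
\item In the range of Corollary~\ref{cor:exact}, is there a symmetric body whose gap exceeds $(\ln L)/(2L)$ by a constant factor?
\end{enumerate}

\end{document}
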